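# Too Many Particles: Limits of FastSLAM with Unknown Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article shows that resampling can make FastSLAM select for data association errors. We study FastSLAM 1.0 with maximum likelihood data association in an isotropic linear-Gaussian world with a single landmark, as the new-feature threshold $p_0$ tends to zero. When the association gate is narrow compared with the motion noise, and the noise ratio is subpolynomial in $1/p_0$, we determine how long error-free particles stay in the majority. With $M=p_0^{-a}$ particles and $0\le a\le1$, this time is $p_0^{-\min(a,1-a)+o(1)}$. The best number of particles is therefore about $p_0^{-1/2}$. With $p_0^{-1-\epsilon}$ or more particles, the expected time-averaged map size is at least $2-\epsilon$ on every horizon beyond $O(\log(1/p_0))$, despite feature elimination. For any fixed noise ratio, polynomially many particles force an average of at least $e^{1/\pi}-\epsilon\approx1.37$ features, while smaller particle sets stay error-free for polynomially long. If the weights are normalized by the map size, the infinite-particle filter keeps an error-free majority for at least $p_0^{-1+\epsilon}$ steps.

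## 1 Introduction

A robot that builds a map must decide, for each measurement, whether it has seen the measured object before. The FastSLAM algorithm of Thrun, Montemerlo, Koller, Wegbreit, Nieto, and Nebot [12] lets each particle make this decision separately. A particle matches the measurement to its most likely feature, or opens a new feature if all likelihoods lie below a threshold $p_0$. Two mechanisms are meant to correct mistakes. Resampling should remove the particles that made them, and a counter attached to each feature should remove features that are rarely seen.

The convergence theorem in [12] assumes known data association, and the evidence for these two mechanisms is experimental. It is natural to hope that enough particles would turn this evidence into a guarantee.

The familiar limitations of particle filters come from having too few particles. Bailey, Nieto, and Nebot [1] showed experimentally that FastSLAM loses diversity and becomes overconfident. For related particle methods, a fixed population can diverge [3] or make large errors infinitely often [6], and recent error bounds improve as the population grows [5]. These results compare a particle set with its infinite-particle limit. The failure studied here is a property of that limit, and a small particle set offers protection from it.

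Spurious features have also been observed before. Random finite set methods replace FastSLAM's map management by a Bayesian model [11], and maximum likelihood association overestimates the number of landmarks in the experiments of [14]. In statistics, maximizing a likelihood over assignments gives biased estimates [2], and some mixture posteriors are inconsistent for the number of components [10]. We know of no earlier theorem on how FastSLAM's association errors depend on the number of particles.

This article provides such theorems in the simplest possible world, with one landmark, no clutter, and no missed detections. A general guarantee for the algorithm would have to cover this world. The underlying observation is that FastSLAM's importance weight is a maximum of probability densities, one per feature. It integrates to more than one as soon as the map contains a duplicate. A wrong map can therefore earn more weight than the true model, by an exponentially growing factor.

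For accurate sensors, in a sense defined below, we obtain the exact exponent of the filter's lifetime for every number of particles (Theorem 1). We then show that feature elimination does not repair the map (Theorem 2). A weaker form of the effect holds at every fixed noise ratio (Theorem 3). Normalizing the weights removes the early failure in the infinite-particle limit (Theorem 4).

The proofs use several existing ideas. The martingales are standard for particle methods [4]. A particle's map update is a form of MacQueen's sequential $k$-means [9], and the constant $1/\pi$ comes from the classical two-means split of a Gaussian [8]. Treating the true noise as a posterior sample is the planting argument of statistical physics [13]. The spread of a duplicate resembles that of an advantageous mutation [7].

## 2 The One-Landmark SLAM Problem

### 2.1 The World

We use the linear-Gaussian model of [12, Section 7] in a fixed dimension $d\ge1$. The pose $s_t$ and the measurement $z_t$ of the landmark $\theta$ satisfy

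$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta-s_t+\varepsilon_t. \tag{1}$$

The controls $u_t$ are given. The variables $\delta_t\sim\mathcal N(0,\tau^2I)$ and $\varepsilon_t\sim\mathcal N(0,I)$ are all independent. Thus lengths are measured in units of sensor noise, and $\tau>0$ is the ratio of motion noise to sensor noise. The perceptual range is unlimited, and the filter knows the correct model. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$.

### 2.2 The Algorithm

FastSLAM 1.0 [12, Table 1] starts with $M$ particles with empty maps. At step $t$, each particle samples a pose $s_t^{[m]}$ from the motion model. This places the measured object at $y=z_t+s_t^{[m]}$. A feature that has absorbed $j_n$ such points has their average $\mu_n$ as its mean, and its likelihood is

$$w_n=\varphi_{1+1/j_n}(y-\mu_n).$$

The point is assigned to the feature with the largest $w_n$. If all $w_n$ are below $p_0$, it opens a new feature instead. The importance weight is

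$$w=\max\{p_0,\ \max_n w_n\}. \tag{2}$$

We call the $M$ updated and weighted particles *candidates*. The next particle set consists of $M$ independent draws from the candidates, with probabilities proportional to weight.

Each feature has a counter. It starts at $\rho\ge1$, gains $\rho$ when the feature is matched, and loses $1$ otherwise. The feature is deleted when the counter becomes negative. Table 1 of [12] has $\rho=1$, and we let $\rho=\infty$ stand for no elimination. As printed, that table postpones deletion until the counter is below $-1$. Our four theorems and their proofs hold for either convention.

### 2.3 Performance Measures

The *share* of a set of candidates is its fraction of the total weight. A candidate is *error-free* if neither it nor any ancestor has opened a second feature. Let $e_t$ be the share of error-free candidates at step $t$, so that $e_1=1$. The *lifetime* of the filter is

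$$T^*=\min\{t: e_t<1/2\}.$$

Let $N_t$ be the weighted mean number of features in the candidates' maps. The *average map size* over a horizon $T$ is

$$\bar N(T)=\frac1T\sum_{t=1}^T\mathbb E N_t .$$

This is the expected number of features in a random particle at a random time. The correct value is $1$.

We put $\ell=\log(1/p_0)$ and let $p_0\to0$, in one of two regimes.

- **Fixed noise:** $\tau$ is any positive constant.
- **Accurate sensors:** $\tau^2/\ell\to\infty$ and $\log\tau=o(\ell)$. An example is $\tau=\ell$.

The region in which $w_n>p_0$, called the gate, has radius of order $\sqrt\ell$. In the second regime it is narrow compared with the motion noise.

"With high probability" means with probability tending to one as $p_0\to0$. Constants may depend on $d$, on the fixed parameters of a statement, and on $\tau$ when $\tau$ is fixed. They never depend on $p_0$, $M$, or time.

## 3 Why Resampling Favors Duplicates

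This section is informal. If a map has one feature, its likelihood is a probability density for the measurement. In the long run, such a map cannot earn more weight than the true model does.

Now consider accurate sensors and a map with two copies of the landmark, a few gate widths apart. A sampled pose has two chances to line up with a feature, and either alignment earns the full weight. The expected weight doubles at every step. A Bayesian model would compensate with a prior probability of $1/2$ for each association, but (2) has no such factor. Opening the duplicate costs a factor of about $p_0$, and the doubling recovers this cost within $O(\ell)$ steps.

With $M$ particles, a successful duplicate should therefore appear about once in $1/(Mp_0)$ steps. On the other hand, about once in $M$ steps the robot moves so far that no particle lines up at all. The next section confirms that these two events determine the lifetime.

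## 4 The Lifetime of FastSLAM with Accurate Sensors

**Theorem 1.** *Assume accurate sensors, and let $(\log M)/\ell\to a\in[0,\infty]$. Then*

$$\frac{\log T^*}{\ell}\ \longrightarrow\ \max\{0,\ \min(a,1-a)\}\qquad\text{in probability.}$$

*If $M\ge p_0^{-1-\epsilon}$ for a fixed $\epsilon>0$, then $T^*\le C\ell$ with high probability.*

The proof is in Appendix B. No choice of $M$ gives a lifetime exponent above $1/2$, and this exponent is attained only at $M=p_0^{-1/2+o(1)}$. Between that size and $1/p_0$, the lifetime is inversely proportional to the number of particles, up to subpolynomial factors.

## 5 The Limits of Feature Elimination

An association error would matter little if the spurious feature were promptly deleted. The next result shows that duplicates are a lasting part of the output.

**Theorem 2.** *Assume accurate sensors. Fix $\epsilon>0$ and an integer $K$ with $2\le K\le\rho+1$. There is a constant $C$ such that, for all sufficiently small $p_0$ and all $T\ge C\ell$:*

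*(a) if $M\ge p_0^{-1-\epsilon}$, then $\bar N(T)\ge2-\epsilon$;*

*(b) if $M\ge p_0^{-K-\epsilon}$, then $\bar N(T)\ge K-\epsilon$.*

The proof is in Appendix B. The horizon has no upper limit, so the result also applies as $T\to\infty$ with $M$ and $p_0$ fixed.

The value $\rho+1$ has a simple meaning. Suppose that features are deleted as soon as their counters are negative. A feature that absorbs $j$ measurements is then present for at most $(\rho+1)j$ steps. Hence no line of descent can average more than $\rho+1$ features. For integer $\rho$, a large particle set reaches this value, up to $\epsilon$.

## 6 Arbitrary Noise Levels

When the motion noise is small, a particle cannot cheaply alternate between distant copies of a landmark. It can instead keep two nearby features and let each explain half of the sensor noise. This gains $1/\pi$ in log weight per step, whatever the values of $\tau$ and $d$.

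**Theorem 3.** *Assume fixed noise, and let $0<\epsilon<1/2$. There are constants $c,C>0$ with the following properties.*

*(a) If $p_0^{-\epsilon}\le M\le p_0^{-1+\epsilon}$, then with high probability $T^*>p_0^{-c}$, and every particle resampled in the first $p_0^{-c}$ steps is error-free.*

*(b) If $M\ge p_0^{-C}$, then $T^*\le C\ell$ with high probability. Moreover, for all sufficiently small $p_0$ and all $T\ge C\ell$,*

$$\bar N(T)\ge e^{1/\pi}-\epsilon .$$

The bounds carry over to the final map of a larger world. Place a fixed number $N$ of landmarks on a line, with a perceptual range of half their spacing. Let the controls take the robot to each landmark once. The robot measures that landmark for an independent number of steps, uniform on $\{1,\dots,\lceil C\ell\rceil\}$, and then moves to the next one.

**Corollary 1.** *Let $p_0$ be small, and let the spacing be sufficiently large in terms of all other parameters. Under the assumptions of Theorem 3(a), every final map has exactly $N$ features with high probability. The expected size of a final map is at least $(e^{1/\pi}-2\epsilon)N$ under those of Theorem 3(b), and at least $(2-2\epsilon)N$ under those of Theorem 2(a).*

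Both proofs are in Appendix C.

## 7 Normalizing the Importance Weights

Consider the following modification. All association decisions are made as before, but the weight of a match is divided by the number of features that the particle had before the update. A new feature still has weight $p_0$.

**Theorem 4.** *In either regime, the modified algorithm satisfies, for every $\epsilon>0$,*

$$\lim_{p_0\to0}\ \liminf_{M\to\infty}\ \mathbb P\big(T^*>p_0^{-1+\epsilon}\big)=1 .$$

The proof is in Appendix D. In the same limit, the original algorithm has lifetime $O(\log(1/p_0))$. The missing factor thus accounts for an exponential gap.

## 8 Discussion

Adding particles does not make FastSLAM 1.0 reliable under unknown data association. Its weights reward redundant maps, and a larger particle set finds those maps sooner. Feature elimination limits the redundancy along each line of descent, but resampling favors the particles that keep their duplicates alive.

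The results are asymptotic in $p_0$, and we have not estimated the constants. They concern the weight (2), with multinomial resampling at every step. They do not cover FastSLAM 2.0, sampled data association, or implementations whose weights include missed-detection probabilities. Two questions remain open: the exact lifetime exponent at fixed noise, and the number of particles that the normalized algorithm needs.

## Appendix A: The Mean Importance Weight

This appendix applies to both regimes. A probability is *negligible* if it is $o(\ell^{-n})$ for every $n$, uniformly in time and in the permitted values of $M$.

For small $p_0$, the weights (2) lie in $[p_0,1]$, and

$$|y-\mu_n|\le\sqrt\ell\ \Rightarrow\ w_n>p_0,\qquad |y-\mu_n|\ge2\sqrt\ell\ \Rightarrow\ w_n<p_0. \tag{3}$$

In particular, every candidate has a feature within $2\sqrt\ell$ of its point $y$, namely the feature it just matched or opened.

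Along a line of descent, for $t\ge2$,

$$y_t=y_{t-1}+\zeta_t+\delta_t^{[m]},\qquad \zeta_t:=z_t-z_{t-1}+u_t=\varepsilon_t-\varepsilon_{t-1}-\delta_t,$$

where $\delta_t^{[m]}$ is the particle's sampled motion noise. Weights and decisions are invariant under translation, so we may take $y_1=0$. We call $\zeta_2,\zeta_3,\dots$ the *data*.

Let $\mathcal F_t$ be generated by the data up to step $t$ and the algorithm's random choices before the resampling of step $t$. Given $\mathcal F_t$ and the data, the candidates of step $t+1$ are independent and identically distributed.

Let $f_t$ be the conditional density of $\zeta_t$ given $\mathcal F_{t-1}$, evaluated at $\zeta_t$. Then

$$f_t=\varphi_{S_t}(\zeta_t+\hat\varepsilon_{t-1}),\qquad \tau^2+1\le S_t\le\tau^2+2. \tag{4}$$

Here $\hat\varepsilon_{t-1}=\mathbb E[\varepsilon_{t-1}\mid\mathcal F_{t-1}]$ is a centered Gaussian with covariance at most $I$. Let $W_t$ be the arithmetic mean of the candidates' weights, and put

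$$X_{t,k}=\sum_{i=1}^k\log\frac{W_{t+i}}{f_{t+i}} .$$

This is the gain of the particle set over the true model. The first lemma shows that only duplicates can produce a gain.

**Lemma 1.** *Uniformly in $t$ and $M$, we have $\mathbb E[X_{t,1}\mid\mathcal F_t]\le\log N_t+o(1)$. Also, $e_{1+k}\exp(X_{1,k})$ is a supermartingale in $k$.*

**Proof of Lemma 1.** Write $f=f_{t+1}$. Let $V$ be the arithmetic mean of $\sum_nw_n$ over the candidates of step $t+1$. Each $w_n$ integrates to one as a function of $\zeta_{t+1}$. Hence $\mathbb E[V/f\mid\mathcal F_t]=N_t\ge1$. Since $W_{t+1}\le V+p_0$,

$$X_{t,1}\le\log\big(V/f+\sqrt{p_0}\big)+\log_+\big(\sqrt{p_0}/f\big).$$

By Jensen's inequality, the first term has conditional mean at most $\log N_t+\sqrt{p_0}$. By (4), $-\log f$ is conditionally distributed as $o(\ell)+\chi_d^2/2$. So the second term has conditional mean $o(1)$.

The same integration, restricted to error-free parents, gives $\mathbb E[e_{t+1}W_{t+1}/f\mid\mathcal F_t]\le e_t$. *qed.*

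We also need to bound losses. Put $\Lambda_1=0$ and $\Lambda_t=\log_+(\tau^{-d}/W_t)$ for $t\ge2$. Since $f_t\le\tau^{-d}$,

$$-X_{t,1}\le\Lambda_{t+1}\le\ell+C. \tag{5}$$

Let $\bar w_{t+1}=\mathbb E[W_{t+1}\mid\mathcal F_t,\zeta_{t+1}]\ge p_0$. Chernoff's bound gives

$$\mathbb P\big(W_{t+1}<\bar w_{t+1}/2\mid\mathcal F_t,\zeta_{t+1}\big)\le\exp(-M\bar w_{t+1}/8). \tag{6}$$

**Lemma 2.** *With $q=(1+\tau^2/2)^{-1}$,*

$$\bar w_{t+1}\ge2\tau^{-d}\exp\big(-q\Lambda_t-|\zeta_{t+1}|^2/\tau^2-C\big).$$

*If $M\ge p_0^{-1-\epsilon}$, then $\sup_t\mathbb E\Lambda_t\le C$.*

**Proof of Lemma 2.** The candidates of weight at least $W_t/2$ have share at least $1/2$. Take one of them, and let $r$ be its point minus the updated mean of the feature it used. If that feature is new, then $r=0$. This covers $t=1$. Otherwise $r=(y-\mu_n)/Q$ with $Q=1+1/j_n$, and the lower bound on the weight gives

$$|r|^2\le2\log(1/W_t)\le2(\Lambda_t+d\log_+\tau).$$

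This feature alone gives a child an expected weight of at least

$$(2\pi(\tau^2+2))^{-d/2}\exp\Big(-\frac{(|r|+|\zeta_{t+1}|)^2}{2(\tau^2+1)}\Big).$$

By Cauchy–Schwarz, the fraction is at most $q|r|^2/2+|\zeta_{t+1}|^2/\tau^2$. Since $q\log_+\tau$ is bounded, the first claim follows.

Together with (5) and (6), it gives

$$\mathbb E\Lambda_{t+1}\le q\,\mathbb E\Lambda_t+C+(\ell+C)e^{-Mp_0/8}.$$

In both regimes $q$ is bounded away from one, which proves the second claim. *qed.*

The next two lemmas turn bounds on $W_t$ into statements about maps.

**Lemma 3.** *Suppose that $Mp_0\sum_{t=2}^T1/W_t\to0$ in probability. Then with high probability $T^*>T$, and all particles resampled through step $T$ are error-free.*

**Proof of Lemma 3.** The candidates that open a feature at step $t\ge2$ have share at most $p_0/W_t$. Given $\mathcal F_t$, one of them is resampled with probability at most $Mp_0/W_t$. For any $\eta>0$, the probability that this happens while the running sum of these bounds is at most $\eta$ is itself at most $\eta$. Finally, $e_t\ge1-p_0/W_t$ whenever all parents are error-free. *qed.*

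**Lemma 4.** *Fix $g,A,\epsilon>0$. Let $L=\lceil A\ell\rceil$ and $M\ge p_0^{-1-\epsilon}$. Suppose that the event*

$$\log N_t<g\quad\text{and}\quad X_{t,k}<gk\ \text{ for all }1\le k\le L$$

*has negligible probability for every $t$. Then $\log\bar N(T)\ge g-o(1)-CL/T$, uniformly in $T$.*

**Proof of Lemma 4.** Scan the times in order. Whenever $t$ is not in an earlier block and $\log N_t<g$, open the block $\{t,\dots,t+k-1\}$, where $k\le L$ is the first positive index with $X_{t,k}\ge gk$. If there is no such index, take $k=L$ and call the block failed.

The indicator $I_t$ that $t$ lies in a block is $\mathcal F_t$-measurable, and $\log N_t\ge g$ outside the blocks. Lemma 1 therefore gives

$$\sum_{t\le T}\mathbb E(\log N_t-g)\ \ge\ \mathbb E\sum_{t\le T}I_t\,(X_{t,1}-g)-o(T).$$

A complete block that has not failed contributes a nonnegative amount. By (5), a failed block contributes at least $-L(\ell+C)$. By the hypothesis, failed blocks thus cost $o(T)$ in expectation. A block cut off at $T$ lies within the last $L$ times, and it costs at most $CL$ in expectation by (5) and Lemma 2. Jensen's inequality completes the proof. *qed.*

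## Appendix B: Accurate Sensors

Let $L=\lceil A\ell\rceil$ for a constant $A$. Call the window $\{t+1,\dots,t+L\}$ *regular* if, with $i$ ranging over the window,

$$\max_i|\zeta_i|\le\tau\log L,\qquad \max_i|\hat\varepsilon_{i-1}|\le\log L,\qquad \sum_i|\zeta_i|\le2d\tau L .$$

By Gaussian concentration, a window is irregular with negligible probability.

In a regular window, $f_i\ge p_0^{o(1)}$. Moreover, (4) and $\sqrt\ell=o(\tau)$ show that the density of a displacement $y_i-y_{i-1}=x$ satisfies

$$\varphi_{\tau^2}(x-\zeta_i)=f_i\exp\big(o(1)(1+|\zeta_i|/\tau)\big)\qquad\text{uniformly for }|x|\le C\sqrt\ell. \tag{7}$$

The absolute values of these exponents sum to $o(\ell)$ over the window.

The main lemma shows that duplicates can invade the particle set.

**Lemma 5.** *Fix an integer $2\le K\le\rho+1$ and $0<\eta<1/2$. Use one of the following two definitions:*

- *a candidate is eligible if it has exactly one feature, and $b=K-1$;*
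- *a candidate is eligible if it has at most $K$ features, and $b=K$.*

*Let $A=2(b+1)/\eta$. Suppose that the eligible candidates of step $t$ have share at least $\eta$, and that the following window is regular. Then, for small $p_0$ and conditionally on $\mathcal F_t$ and the data,*

$$\mathbb P\Big(X_{t,k}\ge(\log K-\eta)k+\eta\ell\ \text{ for some }k\le L\Big)\ \ge\ \frac1{1+p_0^{-b-2\eta}/M}. \tag{8}$$

**Proof of Lemma 5.** Number the steps of the window $1,\dots,L$. Let $\mathbf i$ be the first coordinate vector.

*Sites.* We give each eligible candidate $K$ sites. Under the first definition, they are $\mu+8j\sqrt\ell\,\mathbf i$ for $0\le j<K$, where $\mu$ is the mean of its feature. That feature occupies the first site.

Under the second definition, consider the $2K$ points $y+8j\sqrt\ell\,\mathbf i$ for $0\le j<2K$. Each feature is closer than $4\sqrt\ell$ to at most one of them. Choose as sites $K$ of these points that are at distance at least $4\sqrt\ell$ from all features. In both cases, $b$ sites are vacant.

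*Words.* Fix $n$ so large that

$$\frac{(Kn)!}{(n!)^K}\ge e^{(\log K-\eta/2)Kn}.$$

Define a random word on the letters $1,\dots,K$. It begins with the letter $j$ repeated $2^{K-j}Kn$ times, for $j=1,\dots,K$ in turn. It continues with independent rounds, each a uniformly random arrangement of $n$ copies of every letter. The probability $P(\sigma)$ of any prefix $\sigma$ of length $k$ is at most $Ce^{-(\log K-\eta/2)k}$.

A descendant of an eligible candidate *follows the letter $j$* if its point lands in the following region. If site $j$ is vacant, the region is the unit ball about the site. Otherwise it is the ball of radius $\log L$ about the current mean of the feature at that site.

Suppose that a line of descent follows a prefix of positive probability. The $i$-th point absorbed by a feature moves its mean by at most $(\log L)/i$. So the means stay within $2\log^2L$ of their sites, and the regions of different letters are disjoint. By (3), the algorithm opens or matches exactly the intended feature.

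None of these features is deleted. Their counters are nonnegative during the initial segment and at least $Kn$ at its end. During a round, a counter drops by at most $(K-1)n$, and its net change is $\rho n-(K-1)n\ge0$.

*A martingale.* Along such a line, let $c_i$ be the expected value of the weight times the indicator of following the letter $\sigma_i$, given the parent and the data. A feature likelihood has integral $1-o(1)$ over the ball of radius $\log L$, and at most $b$ features are opened. By (7),

$$\prod_{i\le k}c_i\ge p_0^{\,b+o(1)}\prod_{i\le k}f_i .$$

Give a candidate at step $k$ the value $H_k=P(\sigma)/\prod_{i\le k}c_i$ if it descends from an eligible candidate and has followed a prefix $\sigma$ of positive probability. Otherwise put $H_k=0$. Then

$$H_k\le e^{-(\log K-\eta/2)k}\,p_0^{-b-o(1)}\Big/\prod_{i\le k}f_i. \tag{9}$$

Summing over the next letter shows that the expectation of $wH_k$, given the parent, is the parent's value $H_{k-1}$. Let $Y_0\ge\eta$ be the eligible share, and put

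$$Y_k=\Big(\prod_{i<k}W_i\Big)\frac1M\sum_{m=1}^Mw^{[m]}H_k^{[m]} .$$

It follows that $Y$ is a martingale. Stop it at the first $k$ that satisfies the inequality in (8), or at $L$ if there is none.

The candidates are conditionally independent and $w\le1$. Hence, as long as the martingale has not been stopped, (9) gives

$$\operatorname{Var}(Y_k\mid\text{past})\le\frac{Y_{k-1}}M\Big(\prod_{i<k}W_i\Big)\sup H_k\le\frac{Y_{k-1}}M\,p_0^{-b-\eta-o(1)} .$$

The stopped value therefore has mean $Y_0$ and variance $v\le p_0^{-b-\eta-o(1)}/M$.

If the event in (8) does not occur, then (9) and the choice of $A$ give

$$Y_L\le\exp\big(-\eta L/2+(b+\eta+o(1))\ell\big)<Y_0/2 .$$

By Cantelli's inequality, the stopped value exceeds $Y_0/2$ with probability at least $1/(1+4v/Y_0^2)$. This proves (8). *qed.*

**Proof of Theorem 1.** Put $h_t=|\zeta_t|^2/(2\tau^2)$. Since $\zeta_t\sim\mathcal N(0,(\tau^2+2)I)$, for fixed $c>0$ we have

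$$\mathbb P(h_t>c\ell)=p_0^{\,c+o(1)},\qquad \mathbb E\big[e^{h_t};\,h_t\le\ell\big]=p_0^{-o(1)}. \tag{10}$$

*Lower bound.* We may assume $0<a<1$. Fix $0<c<c'<\min(a,1-a)$, and let $T=\lfloor p_0^{-c}\rfloor$. With high probability, $h_t\le c'\ell$ for all $t\le T$.

Every parent has a feature within $2\sqrt\ell$ of its point. Integrating over the unit ball about this feature gives $\bar w_t\ge e^{-h_t}p_0^{o(1)}$ whenever $h_t\le\ell$. Since $c'<a$, (6) shows that with high probability $W_t\ge e^{-h_t}p_0^{o(1)}$ for all $2\le t\le T$.

By (10) and $c<1-a$, the sum $Mp_0\sum_{t=2}^T1/W_t$ tends to zero in probability. Lemma 3 gives $T^*>T$.

*First upper bound.* Let $a<\infty$ and $\eta>0$. The variables $h_2,h_4,\dots$ are independent. By (10), with high probability some $t\le p_0^{-a-2\eta}$ has $h_t>(a+\eta)\ell$. Consider the first such $t$.

By (3), an error-free candidate has displacement at most $4\sqrt\ell$. This requires $|\delta_t^{[m]}|\ge|\zeta_t|-4\sqrt\ell$. The sampled noise is independent of the data, so the probability that any candidate satisfies this is at most $Mp_0^{\,a+\eta-o(1)}\to0$. Hence $T^*\le p_0^{-a-2\eta}$ with high probability.

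*Second upper bound.* Let $a>0$. We use Lemma 5 with $K=2$ and $b=1$. Condition on all the data and on $\mathcal F_t$, where $t<T^*$ and the following window is regular. The eligible share is at least $e_t\ge1/2$.

By (7), at a step $i$ of the window, the conditional mean of $e_iW_i$ is at most

$$m_i=e_{i-1}f_i\exp\big(o(1)(1+|\zeta_i|/\tau)\big).$$

As long as $e_{i-1}\ge1/2$, we have $m_i\ge p_0^{o(1)}$. Hoeffding's inequality then gives $e_iW_i\le(1+1/L)m_i$, except with probability at most $\exp(-2Mm_i^2/L^2)$. This is smaller than every power of $p_0$.

Outside these exceptions, multiplying the inequalities shows that $T^*>t+L$ implies $X_{t,k}\le o(\ell)$ for all $k\le L$. This excludes the event in (8). Therefore $T^*\le t+L$ with conditional probability at least

$$\frac{1-o(1)}{1+p_0^{-1-2\eta}/M}.$$

Now take $\lceil p_0^{-\eta}(1+p_0^{-1-2\eta}/M)\rceil$ consecutive windows. By Markov's inequality, at least half of them are regular with high probability. The lifetime thus ends within these windows with high probability, so

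$$\frac{\log T^*}{\ell}\le\max(0,1-a)+3\eta+o(1).$$

Since $\eta$ is arbitrary, the three bounds prove the limit. If $M\ge p_0^{-1-\epsilon}$, choose $\eta<\epsilon/2$. The first window then suffices, and $T^*\le1+L$ with high probability. *qed.*

**Proof of Theorem 2.** For (a), take $K=2$ and $b=1$. For (b), take $b=K$. Fix $0<\eta<\min\{\epsilon/3,\,1/(K+1)\}$, and put $g=\log K-\eta$.

Suppose that $\log N_t<g$. In case (a), the candidates with one feature have share at least $2-N_t\ge2(1-e^{-\eta})\ge\eta$. In case (b), the candidates with at most $K$ features have share at least $1/(K+1)$, by Markov's inequality.

Lemma 5 now applies whenever the window is regular, and its failure probability is at most $p_0^{\epsilon-2\eta}$. The hypothesis of Lemma 4 therefore holds, and

$$\log\bar N(T)\ge\log K-\eta-o(1)-CL/T .$$

Take $\eta$ small, and then $T/\ell$ large. *qed.*

## Appendix C: Fixed Noise

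At fixed $\tau$, a new feature is opened too far from the old one to be useful. The next proof brings two young features together, at a cost of $O(\ell)$ in log weight, and then lets them divide the sensor noise between them.

**Lemma 6.** *Fix $\tau>0$ and $0<\eta<1/\pi$. There are constants $A,C$ with the following property. If $L=\lceil A\ell\rceil$ and $M\ge p_0^{-C}$, then it has negligible probability that the one-feature candidates of step $t$ have share at least $1/2$ and yet $X_{t,L}<(1/\pi-\eta)L$.*

**Proof of Lemma 6.** Renumber step $t$ as step $0$. Condition on $\mathcal F_0$ and $\varepsilon_0$, where we may assume $|\varepsilon_0|\le\log L$. Fix a candidate with point $y_0$ and a single feature $\mu$. For $y=(y_1,\dots,y_L)$, let $w_k(y)$ be the weight that the algorithm assigns at step $k$ along this path. Define

$$F(y,\zeta)=\prod_{k=1}^L\varphi_{\tau^2}(y_k-y_{k-1}-\zeta_k)\,w_k(y),\qquad Z(\zeta)=\int F(y,\zeta)\,dy,\qquad f(\zeta)=\prod_{k=1}^Lf_k .$$

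We bound $Z/f$ from below by constructing a path $y=\Psi(\varepsilon)$ from the true sensor noise $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$.

Fix an integer $B\ge10d$. In Steps 1 to 3, the constants $C$ do not depend on $A$ or $B$. All probabilistic estimates hold outside events of negligible probability. In particular, we assume $\max_k|\varepsilon_k|\le\log L$.

Translate the origin to $\mu+4\sqrt\ell\,\mathbf i$. The path will stay within $1.2\sqrt\ell$ of the origin, so the old feature is never matched. Put $\gamma=\sqrt{2/\pi}$.

*Step 1: Placing two features.* Let $D_0=1.1\sqrt\ell$. Begin with $2B$ points at $D_0\mathbf i$, followed by $B$ points at $-D_0\mathbf i$. By (3), this opens two features. Both then have counters of at least $B$.

Next perform $J=\lceil L^{0.9}\rceil$ rounds. In round $j=0,\dots,J-1$, set

$$D_{j+1}=\max\Big\{\gamma,\ D_j\Big(1-\frac3{4(2B+j+1)}\Big)\Big\},$$

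and use the two points

$$\big[D_j-(2B+j+1)(D_j-D_{j+1})\big]\mathbf i,\qquad -\big[D_j-(B+j+1)(D_j-D_{j+1})\big]\mathbf i .$$

If each point is matched to the feature on its own side, the means move from $\pm D_j\mathbf i$ to $\pm D_{j+1}\mathbf i$.

These are indeed the matches made. Each point is within $3D_j/4<\sqrt\ell$ of its own feature and at least $1.2D_j$ from the other. Both likelihoods have variance in $[1,1+1/B]$, so the log likelihoods differ by at least

$$\Big(\frac{1.44}{2.2}-\frac9{32}\Big)D_j^2-\frac d{2B}>0.1 .$$

The counters remain positive, and they are at least $B$ after each round.

The recursion gives

$$D_j\le\max\Big\{\gamma,\ D_0\Big(\frac{2B+1}{2B+j+1}\Big)^{3/4}\Big\}.$$

Hence $D_J=\gamma$ and $\sum_jD_j^2\le CB\ell+o(L)$. The log weights of these $n=3B+2J$ steps therefore sum to at least $-CB\ell-o(L)$.

For $k\le n$, define $y_k$ as the prescribed point plus $L^{-2}\varepsilon_k$. This changes the log likelihoods by $o(1)$ and changes no decision.

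*Step 2: Dividing the noise.* For $k>n$, write $\varepsilon_k=(\xi_k,\varepsilon_k^\perp)$, where $\xi_k$ is the first coordinate. Define signs $\sigma_k$ and their partial sums $R_k$, starting from $R_n=0$. If $R_{k-1}=\pm B$, put $\sigma_k=\mp1$ and call the step *forced*. Otherwise put $\sigma_k=\operatorname{sign}\xi_k$. With $\kappa=L^{-0.1}$, set

$$y_k=\big(\sigma_k(|\xi_k|+\kappa),\ \varepsilon_k^\perp\big).$$

The signs are independent of the variables $(|\xi_k|,\varepsilon_k^\perp)$, which have mean $(\gamma,0)$. For each sign, the centered partial sums of these variables are therefore $O(\sqrt L\log L)$.

We claim that $y_k$ is matched to the feature on side $\sigma_k$. Suppose this holds before step $k$. Both counters are then nonnegative, because $|R|\le B$. Both features have absorbed at least $L^{0.9}$ points, and these numbers differ by at most $2B$. Their means are thus

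$$\pm\gamma_k\mathbf i+O(L^{-0.4}\log L)$$

for a common $\gamma_k\in[\gamma,\gamma+\kappa]$. The intended feature wins by at least $2\gamma\kappa-O(L^{-0.4}\log^2L)>0$ in log likelihood, and (3) excludes a new feature. This proves the claim.

It follows that, uniformly in $k>n$,

$$\log\frac{w_k(y)}{\varphi_1(\varepsilon_k)}=\frac{\xi_k^2-(|\xi_k|-\gamma)^2}2+o(1)=\gamma|\xi_k|-\frac{\gamma^2}2+o(1).$$

The main term has mean $\gamma^2/2=1/\pi$. Together with Step 1,

$$\sum_{k=1}^L\log\frac{w_k(y)}{\varphi_1(\varepsilon_k)}\ge\frac L\pi-CB\ell-o(L). \tag{11}$$

Let $r$ be the number of forced steps. The increment of $R_k^2$ equals $1-2B$ at a forced step and has conditional mean $1$ otherwise. Azuma's inequality gives $r\le L/B$. By independence of signs and magnitudes, the sum of $\xi_k^2$ over the forced steps is at most $2L/B$.

Put $\Delta_k=y_k-\varepsilon_k$, and note that $|\Delta_0|\le7\sqrt\ell$. We obtain

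$$\sum_{k=0}^L|\Delta_k|^2\le C(B\ell+L/B)+o(L). \tag{12}$$

*Step 3: From one path to the integral.* The map $\Psi$ is piecewise affine, with absolute Jacobian $L^{-2dn}$. An image point determines $r$ and has at most $2^r$ preimages. Hence

$$G(\varepsilon,\zeta)=L^{-2dn}\,2^{-r}F(\Psi(\varepsilon),\zeta)\qquad\text{satisfies}\qquad\int G(\varepsilon,\zeta)\,d\varepsilon\le Z(\zeta).$$

The joint density of $(\varepsilon,\zeta)$ is

$$p(\varepsilon,\zeta)=\prod_k\varphi_1(\varepsilon_k)\,\varphi_{\tau^2}(\delta_k),\qquad \delta_k=\varepsilon_k-\varepsilon_{k-1}-\zeta_k .$$

Since $f$ is a probability density in $\zeta$, we have $\mathbb E[Gf/(pZ)]\le1$. Markov's inequality gives $Z/f\ge e^{-\sqrt L}\,G/p$ outside an event of negligible probability.

Now $y_k-y_{k-1}-\zeta_k=\delta_k+\Delta_k-\Delta_{k-1}$, and $\sum_k|\delta_k|^2\le2d\tau^2L$. If $B/A+1/B\le1$, then (11), (12), and Cauchy–Schwarz yield

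$$\log\frac Gp\ge\frac L\pi-C\Big(\frac BA+\frac1B\Big)^{1/2}L-o(L).$$

Choose $B$ large, and then $A$ large. Outside an event of negligible probability,

$$Z\ge f\,e^{(1/\pi-\eta/2)L}. \tag{13}$$

*Step 4: Finitely many particles.* Define $Z$ in the same way for every candidate of step $0$, and let $\bar Z$ be its weighted mean. The estimates above are uniform over one-feature candidates. By Markov's inequality, those that violate (13) have share at most $1/4$ outside an event of negligible probability. Then

$$\bar Z\ge\tfrac14f\,e^{(1/\pi-\eta/2)L}.$$

Also, (4) gives $f\ge e^{-CL}$ outside such an event.

Condition on $\mathcal F_0$ and the data. For a candidate at step $k$, let $Z_k\le1$ be the corresponding integral over the remaining steps, with $Z_L=1$. The process

$$\Big(\prod_{1\le i<k}W_i\Big)\frac1M\sum_mw^{[m]}Z_k^{[m]} \tag{14}$$

is a martingale that starts from $\bar Z$ and ends at $\prod_{i=1}^LW_i$. Each increment has variance at most $1/M$. By Chebyshev's inequality, $\prod_{i=1}^LW_i\ge\bar Z/2$ except with probability at most $4L/(M\bar Z^2)$. This is negligible when $M\ge p_0^{-C}$ and $C$ is large enough. *qed.*

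**Proof of Theorem 3.** For (a), let $T=\lfloor p_0^{-c}\rfloor$. With high probability, $|\zeta_t|^2\le C\log T$ for all $t\le T$. Choose $C_1$ large, independently of $c$. By Lemma 2,

$$\Lambda_t\le C_1\log T\quad\text{implies}\quad \bar w_{t+1}\ge2\tau^{-d}T^{-C_1}.$$

Take $c<\epsilon/(2C_1+2)$. By (6) and induction, with high probability $W_t\ge\tau^{-d}T^{-C_1}$ for all $2\le t\le T$. Then

$$Mp_0\sum_{t=2}^T1/W_t\le\tau^dp_0^{\epsilon}\,T^{C_1+1}\to0,$$

and Lemma 3 applies.

For (b), apply Lemma 6 at $t=1$. With high probability, $X_{1,L}\ge(1/\pi-\eta)L$. Lemma 1 gives $\mathbb E[e_{1+L}\exp(X_{1,L})]\le1$. Thus $e_{1+L}\to0$ in probability, and $T^*\le1+L$ with high probability.

Finally, put $g=1/\pi-\eta$. If $\log N_t<g$, then $N_t<3/2$, so the one-feature candidates have share at least $1/2$. Lemma 6 supplies the hypothesis of Lemma 4, where we may assume $C\ge2$. Take $\eta$ small, and then $T/\ell$ large. *qed.*

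**Proof of Corollary 1.** Fix all other parameters and let the spacing tend to infinity. With probability tending to one, in every particle, the features of the current visit are in range, while those of earlier visits are out of range and never matched. Each visit then begins with a new feature and reproduces the one-landmark process.

By translation invariance, later weights do not depend on a particle's earlier map or pose error. Each particle resampled at the end of a visit is thus equally likely to be the ancestor of a given final particle. Map sizes are bounded by the number of steps, so the expected final size tends to $N\bar N(\lceil C\ell\rceil)$. Theorems 2(a) and 3(b) give the two lower bounds. The first claim follows from Theorem 3(a) and a union bound over the $N$ visits. *qed.*

## Appendix D: Normalized Weights

**Proof of Theorem 4.** We may assume $\epsilon<1$. Let $T=\lfloor p_0^{-1+\epsilon}\rfloor$. Integrate the product of motion densities and modified weights over $y_2,\dots,y_t$, and divide by $\prod_{k=2}^tf_k$. Let $U_t$ be the contribution of the error-free paths, and $V_t$ that of all other paths.

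The variance bound for (14) applies to each contribution separately. Hence $e_t\to U_t/(U_t+V_t)$ in probability as $M\to\infty$. It suffices to show that, with high probability, $U_t\ge1/2$ and $V_t\le1/4$ for all $t\le T$.

Along an error-free path, the weights of steps $2,\dots,t$ multiply to

$$\int\prod_{k=1}^t\varphi_1(y_k-\vartheta)\,d\vartheta .$$

Let $\Gamma_t$ be the event that the map update, fed with the points $\varepsilon_1,\dots,\varepsilon_t$, opens no second feature. The substitution $\varepsilon_k=y_k-\vartheta$ gives

$$U_t=\mathbb P(\Gamma_t\mid\zeta_2,\dots,\zeta_t)\ge\mathbb P(\Gamma_T\mid\zeta_2,\dots,\zeta_t).$$

The difference between $\varepsilon_k$ and the mean of its predecessors has law $\mathcal N(0,(1+1/(k-1))I)$. A chi-square tail bound therefore gives $\mathbb P(\Gamma_T^c)\le Tp_0^{1-o(1)}\to0$. By Doob's inequality, $\min_{t\le T}U_t\ge1/2$ with high probability.

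Let $\Omega_t$ be the event that $f_k\ge p_0$ for all $2\le k\le t$. By (4), $\mathbb P(\Omega_T^c)\le Tp_0^{1-o(1)}$. The modified weight of a match is at most the average of the feature likelihoods, so its integral over $\zeta_t$ is at most one. The weight of a new feature has integral at most $\beta=p_0^{1-o(1)}$ over the set $\{f_t\ge p_0\}$. Consequently,

$$\mathbb E\big[V_t\mathbf 1_{\Omega_t}\mid\zeta_2,\dots,\zeta_{t-1}\big]\le\big(V_{t-1}+\beta(U_{t-1}+V_{t-1})\big)\mathbf 1_{\Omega_{t-1}} .$$

Stop $V_t\mathbf 1_{\Omega_t}$ when it first exceeds $1/4$, or at $T$. Since $V_1=0$ and $U_t\le1$, the stopped value has mean at most $2\beta T\to0$. Markov's inequality completes the proof. *qed.*
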